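\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tH}{\widetilde H}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\title{A Short Proof of the Fluid Limit for a Distributed Ledger\\ with Finitely Many Random Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and King model a distributed ledger as a random directed acyclic graph whose vertices arrive in batches of size $N$ every $\epsilon$ time units and are attached after a random delay with finitely many possible values. They show that the scaled numbers of tips of each kind follow a system of delayed partial differential equations. We give a short proof, based on one martingale estimate and an $L^1$ comparison along characteristics. As in their theorem, the time horizon is finite, the fluid number of tips is bounded away from zero, and the initial data must have small fluctuations and match those of the fluid limit. We correct one index in their equations and make their conditions on the initial data precise. Two of their three hypotheses on the fluid limit are not needed, and the growth condition $\epsilon^3N\to\infty$ is relaxed to $N/\log(1/\epsilon)\to\infty$.
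\end{abstract}

\section{Introduction}
In the IOTA ledger \cite{Popov}, blocks of data form a directed acyclic graph. A new block picks two parents among the \emph{tips}, the accepted blocks to which nothing is attached yet, and is itself accepted once it has finished a proof of work (POW). While the POW is running the parents remain tips, and other blocks may pick them too. The number of tips governs how long a block waits to be verified.

King \cite{King} proved a fluid limit for the number of tips when all POWs have the same duration. For random durations, Cullen, Ferraro, King and Shorten \cite{CFKS} derived an age-structured equation, assuming that a limit exists. The equilibrium with several classes of delay is computed in \cite{PSD}, and long-time properties of related models are studied in \cite{FKD,MARR}. Feng and King \cite[Theorem 3.1]{FK} established a fluid limit for batch arrivals and finitely many POW durations. It covers the number of tips, the number of free tips, and the number of pending tips of each type and residual lifetime. Their proof, the only one we know of, uses fifteen lemmas and two corollaries.

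In this paper we prove their theorem with two lemmas. There are three simplifications.
\begin{enumerate}
\item The error in the pending tips is first measured in $L^1$ over the residual lifetime. The boundary term that couples different types then becomes a time integral, which Gronwall's inequality absorbs. No induction over types is needed.
\item The number of tips is updated by subtracting the tips of residual lifetime zero, so no delayed double sums have to be estimated. All the selection terms that remain are instances of one count, and one martingale estimate controls them.
\item The random process is substituted into the integral form of the fluid equations. The fluid limit is never discretized, so no estimate of its regularity is needed.
\end{enumerate}
We assume a finite horizon, a positive lower bound on the fluid number of tips, and suitable initial data. The statement in \cite{FK} needs three adjustments: an index in one equation, the range of an index in one initial condition, and the accuracy of an interpolation. They are explained in Sections \ref{s:fluid} and \ref{s:init}. Our theorem also has a version that involves neither of the last two, and asks instead that the error be small at time $0$.

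Combining martingales with Gronwall's inequality is classical \cite{DN}, and is the method of \cite{King,FK}. From \cite{FK} we keep two further devices: following pending tips along characteristics, and counting the selections made by all types up to a given one. The reduction of a transport equation to a Volterra equation comes from population dynamics \cite{GM}; see \cite{PP} for stochastic limit theorems of this kind. Our exponential supermartingale is of the standard kind found in \cite{Fr,FGL}.

Section \ref{s:model} describes the model and Section \ref{s:main} states the results. Section \ref{s:idea} explains the idea of the proof, which is carried out in Sections \ref{s:proof} and \ref{s:lemmas}.

\section{Model set up}\label{s:model}
\subsection{Notations}
Fix a horizon $T>0$, and durations $0<h_1<\dots<h_M$ with probabilities $p_1,\dots,p_M$. Their distribution function is $q(u)=\sum_{h_j\le u}p_j$. The batch size is $N$, the time between batches is $\epsilon$, and $\lambda=N/\epsilon$. We call $\epsilon\mathbb Z$ the \emph{grid} and assume that it contains $T$ and all the $h_i$. We write $[t]$ for the largest grid point not exceeding $t$. Sums over times always run over the grid.

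\subsection{Preliminaries}
At each grid time $t$ there are $L(t)\geq1$ tips, and $N$ vertices arrive. Each of them is of \emph{Type $i$}, meaning that its POW has duration $h_i$, with probability $p_i$, and selects two tips uniformly with replacement. All these choices are independent. A Type $i$ arrival becomes a tip at time $t+h_i+\epsilon$, and from then on the vertices it selected are not tips. Let $N_i(t)$ be the number of Type $i$ arrivals at time $t$.

A tip is \emph{pending} at time $t$ if it was selected before $t$, and \emph{free} otherwise. The \emph{deadline} of a pending tip is the least value of $s+h_i$ such that a Type $i$ arrival selected it at a time $s<t$. Its \emph{Type} is the least $i$ attaining this value, and its \emph{residual lifetime} (RLT) is its deadline minus $t$.

Let $F(t)$ be the number of free tips. For grid $u\in[0,h_i)$, let $\cW_i(t,u)$ be the set of Type $i$ pending tips with RLT $u$, and let $W_i(t,u)$ be its size. Let $\cV_i(t)$ be the set of tips that are free or have RLT at least $h_i$. Its size is
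\begin{equation}\label{V}
V_i(t)=F(t)+\sum_{j>i}\ \sum_{h_i\le u<h_j}W_j(t,u)\ \le\ L(t).
\end{equation}
In particular, $\cV_M(t)$ is the set of free tips.

\subsection{Distributions of random variables}
For a set $S$ of tips at time $t$, define
\[
H_t(S,u)=\#\{x\in S:\ x\text{ is selected at time $t$ by an arrival of duration at most }u\}.
\]
A given arrival has duration at most $u$ and selects a given tip with probability $\rho=q(u)\bigl(1-(1-1/L(t))^2\bigr)$. Given the past, $H_t(S,u)$ therefore has mean $\pi|S|$, where $\pi=1-(1-\rho)^N$. We write
\[
\tH_t(S,u)=H_t(S,u)-\pi|S|
\]
for its fluctuation. The number $\pi$ is the probability of a union of $2N$ events, one for each selection. Each has probability $q(u)/L(t)$, and any two occur together with probability at most $L(t)^{-2}$. By inclusion--exclusion,
\begin{equation}\label{pi}
0\le \frac{2Nq(u)}{L(t)}-\pi\le\frac{2N^2}{L(t)^2}.
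\end{equation}

\subsection{Update rules of the Model}
Suppose that the least Type selecting a given tip at time $t$ is $i$. If the tip lies in $\cV_i(t)$, it receives Type $i$ and deadline $t+h_i$. Otherwise it keeps its Type and deadline. A tip with RLT $0$ is removed at the next step. Hence the update rules \cite[(2.7)--(2.10)]{FK} take the form
\begin{align}
F(t+\epsilon)-F(t)&=\sum_iN_i(t-h_i)-H_t(\cV_M(t),h_M),\label{uF}\\
L(t+\epsilon)-L(t)&=\sum_iN_i(t-h_i)-\sum_iW_i(t,0),\label{uL}\\
W_i(t+\epsilon,h_i-\epsilon)&=H_t(\cV_i(t),h_i)-H_t(\cV_i(t),h_i-\epsilon),\label{uB}\\
W_i(t+\epsilon,u-\epsilon)&=W_i(t,u)-H_t(\cW_i(t,u),u)\qquad(0<u<h_i).\label{uW}
\end{align}
We call the Type $i$ tips with deadline $d$ the \emph{cohort} $(i,d)$. It is created by the batch at time $d-h_i$, so it has at most $2N$ members, and afterwards it only loses members. We record its initial size as the boundary value $W_i(t,h_i):=W_i(t+\epsilon,h_i-\epsilon)$, where $t=d-h_i$.

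For real $t$ and $u\in[0,h_i]$, we scale the process and round both the time and the deadline down:
\[
(\bar F,\bar L,\bar V_i)(t)=\lambda^{-1}(F,L,V_i)([t]),\qquad
\bar W_i(t,u)=N^{-1}W_i\bigl([t],[t+u]-[t]\bigr).
\]
Thus $0\le\bar W_i\le2$, and $s\mapsto\bar W_i(s,d-s)$ follows the single cohort $(i,[d])$.

\subsection{The Fluid Limit}\label{s:fluid}
A \emph{fluid limit} consists of continuous functions $f$ and $l>0$ on $[-h_M,T]$, and $w_i$ on $\{(t,u):0\le u\le h_i,\ -u\le t\le T\}$, that solve \cite[(2.14)--(2.17)]{FK}. The equations for $w_i$ are
\begin{align}
w_i(t,h_i)&=2p_i\frac{v_i(t)}{l(t)},\qquad v_i(t):=f(t)+\sum_{j>i}\int_{h_i}^{h_j}w_j(t,u)\,du,\label{fB}\\
w_i(t,d-t)&=w_i(a,d-a)-2\int_a^tq(d-s)\frac{w_i(s,d-s)}{l(s)}\,ds.\label{fW}
\end{align}
Here \eqref{fW} is the equation $(\partial_t-\partial_u)w_i=-2q(u)w_i/l$ integrated along a characteristic, with $d\ge0$ and $d-h_i\le a\le t\le\min(d,T)$. The equations for $f$ and $l$, required for $0<t<T$, are
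\begin{align}
f'(t)&=1-2\frac{f(t)}{l(t)},\label{fF}\\
l'(t)&=1-2\sum_ip_i\frac{f(t-h_i)}{l(t-h_i)}
-2\sum_{j<i}p_j\int_{h_j}^{h_i}\left(\frac{w_i(t-h_j,u)}{l(t-h_j)}-\frac{w_i(t-u,u)}{l(t-u)}\right)du.\label{fL0}
\end{align}
In \cite[(2.15)]{FK} the argument $t-h_j$ is printed as $t-h_i$. We treat this as a misprint, since the update rule \cite[(2.8)]{FK} from which the equation is derived has $t-h_j$.

Taking $d=t$ and $a=t-h_i$ in \eqref{fW} gives
\[
w_i(t,0)=w_i(t-h_i,h_i)-2\sum_{j<i}p_j\int_{h_j}^{h_i}\frac{w_i(t-u,u)}{l(t-u)}\,du .
\]
Inserting \eqref{fB} and summing over $i$, we see that \eqref{fL0} says exactly that
\begin{equation}\label{fL}
l'(t)=1-\sum_iw_i(t,0).
\end{equation}

\subsection{Initial Conditions}\label{s:init}
An \emph{initial condition} is a fixed history of the process before time $0$ that obeys the rules above. The formula for $\tH_t$ makes sense for $t<0$ as well. The fluctuations in the creation and in the losses of a cohort are
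\[
B_i(t)=\tH_t(\cV_i(t),h_i)-\tH_t(\cV_i(t),h_i-\epsilon),\qquad
G_i(t,d)=\sum_{d-h_i<s<t}\tH_s(\cW_i(s,d-s),d-s).
\]

\begin{defn}\label{proper}
An initial condition is \emph{proper with respect to $\theta$} if, for all $i$ and all grid $t,d$ in the stated ranges,
\begin{align}
\Bigl|\sum_{-h_i\le s<t}(N_i(s)-p_iN)\Bigr|&\le\theta\lambda &&(-h_i\le t\le0),\label{P1}\\
|B_i(t)|&\le2\theta N &&(-h_i\le t<0),\label{P2}\\
|G_i(t,d)|&\le\theta N &&(d-h_i\le t\le0\le d).\label{P3}
\end{align}
\end{defn}

This uses four of the seven conditions in \cite[Definition 2.1]{FK}. Condition \eqref{P1} is \cite[(5.2)]{FK}, and \eqref{P2} follows by adding \cite[(5.12) and (5.14)]{FK}. Condition \eqref{P3} is \cite[(5.11)]{FK}, except that we impose it on all partial sums, whereas the printed range of indices gives only the sums ending at time $0$. Those sums alone do not fix the size of a cohort at time $0$. If a cohort of size $n$ is exposed to a total selection rate $r$ and loses $x$ members, its total fluctuation is about $x-rn$ when the losses come last, and about $x-r(n-x)$ when they come first.

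In \cite{FK} the initial values of $f$ and $l$ interpolate the grid values of $\bar F$ and $\bar L$, and the interpolation error is treated as zero (see the proof of Lemma 5.6 there). We ask that, for some constant $\kappa$,
\begin{equation}\label{interp}
|\bar F(t)-f(t)|+|\bar L(t)-l(t)|\le\kappa\epsilon\qquad(-h_M\le t\le0).
\end{equation}
This holds for any interpolants with bounded slopes. Smooth ones exist, because $\bar F$ and $\bar L$ change by at most $2M\epsilon$ in one step.

\section{Main Results}\label{s:main}
The distance between the process and the fluid limit, and its initial value, are
\begin{align*}
g(T)&=\sup_{0<t\le T}\Bigl\{|\bar F(t)-f(t)|+|\bar L(t)-l(t)|+\sum_i\sup_{0\le u\le h_i}|\bar W_i(t,u)-w_i(t,u)|\Bigr\},\\
g_0&=|\bar F(0)-f(0)|+|\bar L(0)-l(0)|+\sum_i\sup_{0\le u<h_i}|\bar W_i(0,u)-w_i(0,u)|.
\end{align*}
The way in which $u$ is rounded does not matter. Since $w_i$ is continuous, each jump of $\bar W_i(t,\cdot)$ is at most $2\sup_u|\bar W_i(t,u)-w_i(t,u)|$. Rounding $u$ up, as in \cite{FK}, therefore multiplies $g(T)$ by at most $3$.

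\begin{thm}\label{main}
Let $T,m,\kappa>0$. There is a constant $C\ge1$, depending only on $T,m,\kappa,M,h_1$ and $h_M$, with the following property for all $N$, $\epsilon$ and $\theta>0$. Suppose that the fluid limit satisfies $l\ge m$ on $[-h_M,T]$, and that either
\begin{itemize}
\item[(A)] the initial condition is proper with respect to $\theta$ and \eqref{interp} holds, or
\item[(B)] the initial condition satisfies \eqref{P1} and $g_0\le\theta$.
\end{itemize}
Then
\begin{equation}\label{bound}
\P\bigl(g(T)>C(\theta+\epsilon)\bigr)\le C\epsilon^{-1}\exp(-\theta^2N/16).
\end{equation}
\end{thm}

Case (A) is the setting of \cite{FK}. Case (B) does not involve our readings \eqref{P3} and \eqref{interp}. Letting $t\downarrow0$ shows that $g(T)\ge g_0$ always, so $g_0$ has to be small under any reading of the initial conditions for which $g(T)$ can be small.

The inequality of \cite[Theorem 3.1]{FK} follows in its original form.

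\begin{cor}\label{cor}
There are $\alpha,\beta>0$, depending only on $T,m,\kappa,M,h_1$ and $h_M$, with the following property. If $\delta>0$ and the hypotheses of Theorem \ref{main} hold with $\theta=\delta e^{-\alpha T}/(3\alpha)$, then
\[
\P(g(T)>\delta)\le\frac\beta\epsilon e^{-\beta\theta^2/(T\epsilon)}+\frac{\beta T}{\epsilon}e^{-\beta\lambda}+\beta e^{-\beta\theta^2N}+\frac{\beta T}{\epsilon^3N\theta^2}+\frac{\beta T}{\epsilon^3N}e^{-\beta\theta^2\epsilon^2N}.
\]
\end{cor}

\begin{proof}
Put $\beta=16CT$ and choose $\alpha$ so that $\delta/\theta=3\alpha e^{\alpha T}\ge2C\max(1,\sqrt\beta)$. Note that $\epsilon\le T$. If $\delta\ge C(\theta+\epsilon)$, then \eqref{bound} bounds the probability by $16C/(\epsilon N\theta^2)$, which is at most the fourth term. Otherwise $\delta<\delta/2+C\epsilon$, so $\theta<\epsilon/\sqrt\beta$, and the first term is at least $16C/e>1$.
\end{proof}

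\subsection{Discussion}
The bounds on $w_i/l$ and on its derivative assumed in \cite[(3.3), (3.4)]{FK} are not used. Also, the bound of Corollary \ref{cor} tends to zero only if $\epsilon^3N\to\infty$, whereas for fixed $\theta$ the bound \eqref{bound} tends to zero as soon as $\epsilon\to0$ and $N/\log(1/\epsilon)\to\infty$.

Logarithmic growth of $N$ cannot be avoided in general. Suppose that $p_1<1$ and $w_1(t,h_1)\ge c>0$ on $[0,T]$. If $(1-p_1)^N/\epsilon\to\infty$, then with probability tending to one some batch in $(0,T]$ has no Type $1$ arrival. At that time $\bar W_1(t,h_1)=0$, so $g(T)\ge c$.

\section{Idea of Proof}\label{s:idea}
A batch selects at most $2N$ tips, and a cohort loses at most $2N$ tips in its entire life. Both counts therefore fluctuate on the scale $\sqrt N$. It follows that the scaled process solves the integrated fluid equations up to a small error.

To compare the two solutions, let $D(t)$ be their distance at time $t$, with the pending tips measured in $L^1$. The error in a cohort created at time $b$ is controlled by $D(b)$ and a time integral of $D$. The term $D(b)$ is not a time integral, which obstructs a direct use of Gronwall's inequality in the supremum norm. However, the cohorts of a given Type were created at different times, so integrating over cohorts means integrating over $b$. This turns $D(b)$ into a time integral as well. Gronwall's inequality then bounds $D$, and the cohort estimate gives the bound in the supremum norm.

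\section{Proof of Theorem \ref{main}}\label{s:proof}
Put $\eta=\theta+\epsilon$. Let $\tau=-h_M$ in case (A) and $\tau=0$ in case (B). All constants, including those in $O(\cdot)$, depend only on $T,m,\kappa,M,h_1,h_M$. In both cases
\begin{equation}\label{start}
|\bar F-f|+|\bar L-l|=O(\eta)\quad\text{on }[\tau,0].
\end{equation}
We use Gronwall's inequality in the following form: if $y\geq0$ is bounded and measurable, $I$ is nondecreasing, $K\geq 0$, and $y(t)\le I(t)+K\int_a^ty$ on an interval starting at $a$, then $y(t)\le I(t)e^{K(t-a)}$ there.

The next two lemmas are proved in Section \ref{s:lemmas}. The first is used only to prove the second.

\begin{lem}\label{conc}
Let $s$ range over finitely many consecutive nonnegative grid times. For each $s$, let $u_s$ be a number and let $S_s$ be a set of tips at time $s$ determined by the arrivals before $s$. If $\sum_sH_s(S_s,u_s)\le2N$ always holds, then for $0<\theta\le2$,
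\[
\P\Bigl(\max_t\Bigl|\sum_{s<t}\tH_s(S_s,u_s)\Bigr|>\theta N\Bigr)\le2e^{-\theta^2N/16}.
\]
\end{lem}

\begin{lem}\label{approx}
There is a constant $m_0\in(0,m]$ such that, outside an event of probability $O(\epsilon^{-1}e^{-\theta^2N/16})$, the following hold for all $i$ and all real $t\le T$:
\begin{align}
\bar F(t)&=\bar F(0)+t-2\int_0^t\frac{\bar F(s)}{\bar L(s)}\,ds+O(\eta)&&(t\ge0),\label{aF}\\
\bar L(t)&=\bar L(0)+t-\sum_j\int_0^t\bar W_j(s,0)\,ds+O(\eta)&&(t\ge0),\label{aL}\\
\bar W_i(t,h_i)&=2p_i\frac{\bar V_i(t)}{\bar L(t)}+O(\eta)&&(t\ge\max(\tau,-h_i)),\label{aB}
\end{align}
and, whenever $d\ge0$ and $a:=\max(\tau,d-h_i)\le t\le d$,
\begin{equation}\label{aW}
\bar W_i(t,d-t)=\bar W_i(a,d-a)-2\int_a^tq(d-s)\frac{\bar W_i(s,d-s)}{\max(\bar L(s),m_0)}\,ds+O(\eta).
\end{equation}
\end{lem}

It suffices to show that \eqref{aF}--\eqref{aW} imply $g(T)=O(\eta)$, and this is a deterministic statement. For $\tau\le t\le T$, let $\Delta_i(t,u)=|\bar W_i(t,u)-w_i(t,u)|$ if $t+u\ge0$, and $\Delta_i(t,u)=0$ otherwise. Define
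\[
D(t)=|\bar F(t)-f(t)|+|\bar L(t)-l(t)|+\sum_i\int_0^{h_i}\Delta_i(t,u)\,du,\qquad I(t)=\eta+\int_\tau^tD(s)\,ds,
\]
and put $D(t)=0$ for $t<\tau$. These functions are bounded and measurable, and $I$ is nondecreasing. As in \cite{King}, ratios are compared by noting that, for $0\le X\le\bar L$ and any real $x$,
\begin{equation}\label{ratio}
\Bigl|\frac X{\bar L}-\frac xl\Bigr|=\Bigl|\frac{X-x}{l}+\frac X{\bar L}\cdot\frac{l-\bar L}{l}\Bigr|\le\frac{|X-x|+|\bar L-l|}{m}.
\end{equation}

\subsection{Difference in number of pending tips}
We claim that for $\tau\le t\le T$ and $0\le u\le h_i$,
\begin{equation}\label{key}
\Delta_i(t,u)=O\bigl(D(t+u-h_i)+I(t)\bigr).
\end{equation}
We may assume that $d=t+u\ge0$. Put $b=d-h_i$, $a=\max(\tau,b)$ and $y(s)=\Delta_i(s,d-s)$.

We first bound $y(a)$. If $b<\tau$, we are in case (B) with $a=0$ and $d<h_i$, so $y(a)\le g_0\le\eta$. If $b\ge\tau$, then $a=b$, and \eqref{V} gives
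\[
\bar V_i(b)=\bar F(b)+\sum_{j>i}\int_{h_i}^{h_j}\bar W_j(b,x)\,dx+O(\epsilon).
\]
Indeed, this is exact for grid $b$, and for other $b$ the bounded integrand is shifted by less than $\epsilon$. Hence $|\bar V_i(b)-v_i(b)|\le D(b)+O(\epsilon)$, and we can compare \eqref{aB} with \eqref{fB} by means of \eqref{ratio}. In either case $y(a)=O(D(b)+\eta)$.

Now subtract \eqref{fW} from \eqref{aW}. Since $\bar W_i\le2$ and $l\ge m\ge m_0$,
\[
\Bigl|\frac{\bar W_i(s,d-s)}{\max(\bar L(s),m_0)}-\frac{w_i(s,d-s)}{l(s)}\Bigr|\le\frac{y(s)}m+\frac{2D(s)}{m_0^2}.
\]
Therefore $y(r)\le O(D(b)+I(r))+\frac2m\int_a^ry(s)\,ds$ for $a\le r\le t$. As $t-a\le h_M$, Gronwall's inequality gives \eqref{key}.

Integrating \eqref{key} over $u$, we obtain
\begin{equation}\label{L1}
\int_0^{h_i}\Delta_i(t,u)\,du=O\Bigl(\int_{t-h_i}^tD(b)\,db+I(t)\Bigr)=O(I(t)).
\end{equation}

\subsection{Difference in numbers of tips and free tips}
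For $t\le0$ both differences are $O(\eta)$ by \eqref{start}. For $t>0$, subtract the integrals of \eqref{fF} and \eqref{fL} from \eqref{aF} and \eqref{aL}. Using \eqref{ratio} in the first line and \eqref{key} in the second, we get
\begin{align}
|\bar F(t)-f(t)|&\le O(\eta)+\frac2m\int_0^tD(s)\,ds=O(I(t)),\label{dF}\\
|\bar L(t)-l(t)|&\le O(\eta)+\sum_i\int_0^tO\bigl(D(s-h_i)+I(s)\bigr)\,ds=O(I(t)).\label{dL}
\end{align}

\subsection{Applying Gronwall's inequality}
Adding \eqref{L1}, \eqref{dF} and \eqref{dL} gives
\[
D(t)=O\Bigl(\eta+\int_\tau^tD(s)\,ds\Bigr)\qquad(\tau\le t\le T).
\]
By Gronwall's inequality $D=O(\eta)$, and hence $I=O(\eta)$. Then \eqref{key} gives $\Delta_i(t,u)=O(\eta)$ uniformly in $t$ and $u$. Thus $g(T)=O(\eta)$, which proves Theorem \ref{main}.\qed

\section{Proof of lemmas}\label{s:lemmas}

\begin{proof}[\textbf{Proof of Lemma \ref{conc}}]
Reveal the arrivals one at a time. In the batch at time $s$, let $U_k$ be the number of tips in $S_s$ that have not been selected by an arrival of duration at most $u_s$ among the first $k$. Given everything before the $k$th arrival, $U_k$ has mean $(1-\rho)U_{k-1}$, with $\rho$ as in the definition of $\tH_s(S_s,u_s)$. Put
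\[
Y_k=(1-\rho)^{N-k}(U_{k-1}-U_k),
\]
and let $\mu_k$ be its conditional mean. Then $Y_k-\mu_k=(1-\rho)^{N-k+1}U_{k-1}-(1-\rho)^{N-k}U_k$, so
\[
\sum_{k=1}^N(Y_k-\mu_k)=(1-\rho)^NU_0-U_N=\tH_s(S_s,u_s).
\]
Now number the arrivals of all the batches consecutively. We have $0\le Y_k\le2$ and $\sum_kY_k\le\sum_sH_s(S_s,u_s)\le2N$, so $\sum_kY_k^2\le4N$.

Let $x=\pm\theta/8$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the conditional mean of $\exp(xY_k-x^2Y_k^2)$ is at most $1+x\mu_k\le e^{x\mu_k}$. Hence
\[
Z_n=\exp\sum_{k\le n}\bigl(x(Y_k-\mu_k)-x^2Y_k^2\bigr)
\]
is a nonnegative supermartingale with $Z_0=1$, and $\P(\max_nZ_n\ge z)\le1/z$ by the maximal inequality. If $\pm\sum_{k\le n}(Y_k-\mu_k)>\theta N$, then for the corresponding sign $\log Z_n>\theta^2N/8-\theta^2N/16=\theta^2N/16$. Adding the probabilities for the two signs proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{approx}}]
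Put $t_*=\min(h_1,m/(2M+1))$ and $m_0=t_*/2$. The differences $\bar F(t)-\bar F(0)$ and $\bar L(t)-\bar L(0)$ are always $O(1)$, and so are the other explicit terms in \eqref{aF}--\eqref{aW}. These equations therefore hold trivially if $\eta$ exceeds a positive constant. We assume that $\eta\le\eta_0$, where the constant $\eta_0\le1$ is chosen below.

\emph{Fluctuations.} For each $i$ and each grid $t\in[0,T]$, apply Lemma \ref{conc} to the single count $H_t(\cV_i(t),h_i)$ and to the single count $H_t(\cV_i(t),h_i-\epsilon)$. Apply it also to the losses at nonnegative times of each cohort $(i,d)$ with $0\le d\le T+h_i$, taking $S_s=\cW_i(s,d-s)$ and $u_s=d-s$. This is allowed because a cohort loses at most $2N$ members in total. Finally, $\P(|N_i(t)-p_iN|>\theta N)\le2e^{-2\theta^2N}$ by Hoeffding's inequality \cite{Ho}.

This makes $O(\epsilon^{-1})$ exceptional events, each of probability at most $2e^{-\theta^2N/16}$, and we work outside their union. For grid $t\in[0,T]$ we then have
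\begin{equation}\label{good1}
|N_i(t)-p_iN|\le\theta N,\qquad|\tH_t(\cV_M(t),h_M)|\le\theta N.
\end{equation}
For grid $t,d$ in the ranges of \eqref{aB} and \eqref{aW} respectively, we also have
\begin{equation}\label{good2}
|B_i(t)|\le2\theta N,\qquad|G_i(t,d)-G_i(a,d)|\le2\theta N.
\end{equation}
Negative times enter \eqref{good2} only in case (A), where \eqref{P2} and \eqref{P3} cover them.

\emph{The number of tips.} Let $A(t)=\sum_{0\le s<[t]}\sum_iN_i(s-h_i)$ be the number of vertices that become tips during $(0,t]$. By \eqref{P1} and \eqref{good1},
\begin{equation}\label{A}
A(t)/\lambda=t+O(\eta)\qquad(0\le t\le T).
\end{equation}
Summing \eqref{uL} now gives \eqref{aL}.

For $\tau\le t\le t_*$, it follows from \eqref{start}, \eqref{aL} and $\bar W_i\le2$ that $\bar L(t)\ge m-2Mt_*-O(\eta)\ge t_*-O(\eta)$. For $t>t_*$ we have $L(t)\ge A(t)-A(t-t_*)$, because a new tip remains a tip for time at least $h_1$. So again $\bar L(t)\ge t_*-O(\eta)$. We choose $\eta_0$ small enough that $\bar L\ge m_0$ on $[\tau,T]$.

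\emph{The remaining equations.} Now $N/L(t)\le\epsilon/m_0$, so \eqref{pi} gives, for grid $t\in[\tau,T]$,
\begin{equation}\label{mean}
\frac{H_t(S,u)}N=\bigl(2q(u)+O(\epsilon)\bigr)\frac{|S|}{L(t)}+\frac{\tH_t(S,u)}N.
\end{equation}
Insert this into \eqref{uF}, divide by $\lambda$ and sum over at most $T/\epsilon$ steps. With \eqref{good1} and \eqref{A}, this gives \eqref{aF}. Inserting it into \eqref{uB}, and using $q(h_i)-q(h_i-\epsilon)=p_i$ and \eqref{good2}, gives \eqref{aB}.

Finally, insert \eqref{mean} into \eqref{uW} for the cohort $(i,[d])$. Here $|S|/L=\epsilon\bar W_i/\bar L=O(\epsilon)$, so the $O(\epsilon)$ term contributes $O(\epsilon^2)$ in each of at most $h_M/\epsilon$ steps. With \eqref{good2} we obtain
\[
\bar W_i(t,d-t)=\bar W_i(a,d-a)-2\epsilon\sum_{[a]\le s<[t]}q([d]-s)\frac{\bar W_i(s,[d]-s)}{\bar L(s)}+O(\eta).
\]
The summands are bounded, so including the step $s=[d]-h_i$, at which there is no loss, costs only $O(\epsilon)$. For the same reason, $\epsilon$ times the sum is within $O(\epsilon)$ of
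\[
\int_a^tq([d]-[s])\frac{\bar W_i(s,d-s)}{\bar L(s)}\,ds .
\]
We have $q([d]-[s])=q(d-s)$ unless $d-s$ is within $\epsilon$ of some $h_j$, and such $s$ form a set of measure at most $2M\epsilon$. This proves \eqref{aW}.
\end{proof}

\end{document}
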